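\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\sep}{\;\|\;}

\begin{document}

\title{Skolem-Free Monadic Bernays-Sch\"onfinkel-Ramsey with Rank-Two Quotient Constraints is Decidable on Compact Positive Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voigt and Weidenbach showed that quotient constraints $x\triangleleft c\cdot y$ and multiplicative constraints $x\cdot y\triangleleft c$ make the Bernays-Sch\"onfinkel-Ramsey fragment undecidable even on $(0,1]$. We study these constraints, with rational constants, when the variables are also bounded away from $0$. Suppose that there are no real Skolem constants, that predicates have at most $k\geq1$ real arguments, and that the scalings generated by the constraints form a group of rank at most $r$. Then satisfiability is decidable if and only if $k(r-1)\leq1$. The main case is $k=1$, $r=2$, where a satisfiable clause set may have no measurable model. If a single real Skolem constant is admitted, Horn clauses of this kind can express that a given block occurs in the continued fraction of $\log_23$. For bounded monadic clauses with difference constraints over $\Int+\Int\alpha$ and Skolem constants, satisfiability is decidable for quadratic irrationals $\alpha$ and undecidable for some computable $\alpha$.
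\end{abstract}

\section{Introduction}

The Bernays-Sch\"onfinkel-Ramsey (BSR) fragment stays decidable when real variables may be compared with constants. Voigt and Weidenbach~\cite{VW} proved this and showed that each of four kinds of binary constraints destroys decidability: difference constraints $x-y\triangleleft c$, additive constraints $x+y\triangleleft c$, quotient constraints $x\triangleleft c\cdot y$, and multiplicative constraints $x\cdot y\triangleleft c$. For the last two kinds they noted that bounding the variables does not help, because counters can be stored in a sequence that converges to $0$. For difference constraints with rational constants, bounds do help~\cite{Voigt}.

We ask what happens to quotient and multiplicative constraints when the variables are kept away from $0$ as well. Logarithms turn them into bounded difference and additive constraints. But $\log2$ and $\log3$ have no common unit, so~\cite{Voigt} does not apply. The following clauses, in which all variables are restricted to $[1,6)$, show the difficulty:
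\[
\begin{array}{r@{\sep}l@{\qquad\quad}r@{\sep}l}
y=2x & P(x),P(y)\to\Box, & y=2x & \to P(x),P(y),\\
x=3y & P(x),P(y)\to\Box, & x=3y & \to P(x),P(y).
\end{array}
\]
Let $Tx=2x$ for $x<3$ and $Tx=x/3$ otherwise. The clauses say that $P$ alternates along every orbit of $T$. On a logarithmic scale $T$ is an irrational rotation. It has no periodic points, so the clauses are satisfiable. No model is measurable: by ergodicity of $T^2$, the set $P$ would have measure zero or full measure, yet $T$ maps it onto its complement. The decision procedures of~\cite{VW,Voigt} rest on models that are constant on finitely many regions, and here there is no such model.

Our main result is that clause sets of this kind can nevertheless be decided (Theorem~\ref{thm:main}). It covers all clause sets without real Skolem constants in which the variables range over a compact positive interval, every predicate has at most one real argument, and the constraints with $\leq$, $=$ or $\geq$ generate a group of scalings of rank at most two. Constraints with $<$, $\neq$ or $>$ may use arbitrary positive rational constants, and so may simple bounds. The same theorem holds for bounded difference and additive constraints.

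An inequality such as $x<y$ compares points that are arbitrarily far apart on an orbit, or that lie on different orbits. So one cannot simply run an automaton along an orbit. In Section~\ref{sec:bounds} we replace all inequalities between variables by simple bounds at finitely many unknown points. In Section~\ref{sec:deciding} we show that a successful choice of these points always has a finite certificate.

Real Skolem constants cause no harm in~\cite{VW}. Here they give access to the continued fraction of the rotation number (Section~\ref{sec:skolem}). In Section~\ref{sec:undec} we show that a second real argument, a third generator, or the range $(0,1]$ leads to undecidability, and we complete the classification by arity and rank. Related work is discussed in Section~\ref{sec:conclusion}. The longer proofs are in the appendix.

\section{Basic Definitions}

Fix a family of at least two uniformly computable reals that is linearly independent over $\Rat$, and let $K$ be its $\Rat$-span. The elements of $K$, written as rational combinations of the family, are called \emph{numerals}. Equality and order of numerals are decidable, and so is membership in a finitely generated subgroup of $K$. A \emph{linear formula} is a first-order formula over $(\Real,+,<)$ with parameters from $K$. Linear formulas have effective quantifier elimination~\cite{LW}, and linear sentences are decidable.

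We use two-sorted clauses $\Lambda\sep\Gamma\to\Delta$ as in~\cite{VW}. Such a clause stands for the universal closure of $\bigwedge\Lambda\wedge\bigwedge\Gamma\to\bigvee\Delta$. The base sort is interpreted as $\Real$ and the free sort as any nonempty set. The atoms in $\Gamma$ and $\Delta$ are free-sort equations and applications of uninterpreted predicates. Their base-sort arguments are variables, and their free-sort arguments are variables or constants. By a \emph{Skolem constant} we always mean an uninterpreted constant of the base sort. Free-sort constants are allowed throughout. Clause sets are finite.

\begin{definition}[Bounded Clause Sets]
The constraint part $\Lambda$ consists of \emph{simple bounds} $x\triangleleft e$, \emph{ground constraints} $e\triangleleft e'$, and \emph{binary constraints} $x-y\triangleleft c$ and $x+y\triangleleft c$. Here $x,y$ are distinct variables, $c$ is a numeral, $e,e'$ are numerals or Skolem constants, and $\triangleleft\in\{<,\leq,=,\neq,\geq,>\}$.

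A clause set is \emph{bounded} if in each clause every base-sort variable is bounded from below and from above by numerals. Its \emph{real arity} is the largest number of base-sort arguments of a predicate. It is \emph{monadic} if the real arity is at most one, and \emph{Skolem-free} if it has no Skolem constants.
\end{definition}

\begin{definition}[Rank and Closed Rank]
The \emph{group} of a set of binary constraints is the subgroup of $K$ generated by the numerals of its difference constraints and by the differences between the numerals of its additive constraints. The \emph{rank} of a clause set is the rank of the group of all its binary constraints. Its \emph{closed rank} is the rank of the group of those binary constraints that have $\triangleleft\in\{\leq,=,\geq\}$.
\end{definition}

We work additively. Quotient and multiplicative constraints with positive rational constants are covered by taking logarithms and letting $K$ be spanned by the logarithms of the primes. In that reading, ``bounded'' means bounded by \emph{positive} rationals, and ranks are those of multiplicative groups. The introductory example has rank two.

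\section{Replacing Inequalities by Simple Bounds}\label{sec:bounds}

Consider the clause $x<y\sep P(x),Q(y)\to\Box$ on a bounded interval. It holds exactly if there is a point $d$ such that $P$ is false below $d$ and $Q$ is false above $d$. The inequality between two variables has thus become two simple bounds with a new Skolem constant. We now do the same for all inequalities in a monadic clause set.

Let $N$ be bounded, monadic and of closed rank at most two. It may contain Skolem constants. Choose a group $H=\Int u+\Int v\subseteq K$ of rank exactly two, with $u,v>0$, that contains the group of the binary constraints with $\triangleleft\in\{\leq,=,\geq\}$. Translate the base sort by a large element of $H$, and replace $u$ by $u+jv$ for a large integer $j$. Since $H$ is dense, we may then assume that all numerals in simple bounds and ground constraints lie in a closed interval $I\subseteq(0,u+v)$ with end points in $H$. Put
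\[ D:=[0,u+v). \]
Only variable values in $I$ matter. The Skolem constants can be assumed to lie in $D$: apply to their values an increasing bijection $\Real\to(0,u+v)$ that fixes $I$ pointwise.

Let $c_*$ be the numeral of some additive constraint with $\triangleleft\in\{\leq,=,\geq\}$, or $0$ if there is none. Let $G$ be the group of all maps $x\mapsto x+h$ and $x\mapsto c_*-x+h$ with $h\in H$.

\begin{definition}[Local Problems]
A \emph{local problem} consists of a finite set $C$ of colours, Skolem constants $\bar d=d_1,\ldots,d_\kappa$, a linear formula $\Psi(\bar d)$, and finitely many \emph{local conditions}
\[ x\in J\;\wedge\;\chi(g_1x)=\gamma_1\;\wedge\;\ldots\;\wedge\;\chi(g_lx)=\gamma_l \]
with $g_i\in G$ and $\gamma_i\in C$. Here $x\in J$ abbreviates a conjunction of bounds $x\triangleleft c$ and $x\triangleleft\pm d_i+c$, with $c\in K$, which implies that $x$ and all $g_ix$ lie in $I$. The problem is \emph{solvable} if there are values $\bar d\in D^\kappa$ satisfying $\Psi$ and a colouring $\chi:D\to C$ under which no local condition holds at any $x$.

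Put $d_0:=0$. The problem is \emph{translational} if all $g_i$ are translations, all bounds have the form $x\triangleleft d_i+h$, and $\Psi$ is a Boolean combination of atoms $d_i+h\triangleleft d_j$, always with $h\in H$.
\end{definition}

Equations between variables can be absorbed into local conditions by substitution. What remains are strict inequalities, and the next lemma deals with them. The sets $E_j$ in it are arbitrary, and nothing is assumed about the rank of the numerals.

\begin{lemma}\label{lem:hull}
Let $\Theta(x_1,\ldots,x_s)$ be a conjunction of inequalities $\pm x_i\pm x_j<c$ with $i\neq j$ and $c\in K$. One can compute a number $m$ with the following property. If $E_1,\ldots,E_s\subseteq I$ and $\Theta$ has no solution in $\prod_jE_j$, then there are sets $O_1,\ldots,O_s$ such that
\begin{enumerate}[label=(\roman*)]
\item each $O_j$ is a union of $m$ possibly empty open intervals with end points in $D$,
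\item $O_j\cap E_j=\emptyset$, and
\item $\Theta$ has no solution in $\prod_j(I\setminus O_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solution set of $\Theta$ is open, so we may replace each $E_j$ by its closure.

Call an open cube with centre $p$ and radius $\varepsilon$ \emph{admissible} if its closure lies in $D^s$ and every hyperplane $\pm x_i\pm x_j=c$ of $\Theta$ that meets it passes through $p$. Every point of $I^s$ is the centre of an admissible cube. By compactness, some finite number $n$ of admissible cubes cover $I^s$. For fixed $n$, the existence of such a cover is a linear sentence, so a suitable $n$ can be computed. Put $m:=3^sn$.

Split each cube into $3^s$ cells, one for each $\eta\in\{-1,0,1\}^s$. The cell consists of the points $(p_j+\eta_jt_j)_j$ with $t\in(0,\varepsilon)^s$. For each cell we construct one interval of every $O_j$, in such a way that (iii) holds within the cell.

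In terms of $t$, each inequality of $\Theta$ either has a constant truth value or is equivalent to some $t_i<t_j$. In the latter case draw an edge $i\to j$. If $\Theta$ has no solution in the cell, take empty intervals. Otherwise the graph is acyclic, and $\Theta$ is equivalent on the cell to the inequalities given by the edges. Let $F_j:=\{t\in(0,\varepsilon)\mid p_j+\eta_jt\in E_j\}$. In topological order define
\[ a_j:=\max\bigl(\{0\}\cup\{b_i\mid i\to j\}\bigr),\qquad b_j:=\inf\bigl(F_j\cap(a_j,\varepsilon)\bigr), \]
where $\inf\emptyset:=\varepsilon$. The set $\{p_j+\eta_jt\mid a_j<t<b_j\}$ is disjoint from $E_j$. It is an open interval or a single point. As $E_j$ is closed, a single point can be enlarged to an open interval disjoint from $E_j$. Add the resulting interval to $O_j$.

We claim that $b_j=\varepsilon$ for some $j$. Otherwise choose, in reverse topological order, values $t_j\in F_j\cap(a_j,\varepsilon)$ such that $t_j<t_l$ for all edges $j\to l$. This is possible because $t_l>a_l\geq b_j$. It gives a solution in $\prod_jE_j$, a contradiction.

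Now let $t$ describe a solution in the cell whose $j$-th coordinate avoids $O_j$ for every $j$. Then $t_j\notin(a_j,b_j)$. Induction in topological order gives $t_j>a_j$, and hence $t_j\geq b_j$, for all $j$. This contradicts the claim, since $t_j<\varepsilon$.
\end{proof}

Naming the end points of the intervals by fresh Skolem constants yields the following reduction. The details are in the appendix.

\begin{proposition}\label{prop:local}
From $N$ one can compute finitely many local problems such that $N$ is satisfiable if and only if one of them is solvable. If $N$ has no additive constraints and all its numerals lie in $H$, these problems are translational.
\end{proposition}

\section{Deciding Satisfiability}\label{sec:deciding}

Identify $D$ with the circle $\Real/(u+v)\Int$. Every translation by an element of $H$ is then a power of the rotation by $v$. A local problem thus asks for runs of an automaton along all orbits of this rotation, where the transitions depend on the unknown points $\bar d$. We repeatedly pass to the first-return map of a smaller interval. This is Rauzy induction~\cite{Rauzy}, with the transitions carried along. If runs exist, their existence becomes visible after finitely many steps.

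For binary relations $r,r'$ we write $rr'$ for $r$ followed by $r'$. For a set $A$, the sets of its $r$-successors and $r$-predecessors are denoted by $Ar$ and $rA$.

\begin{definition}[Labelled Rotations and Patterns]
Let $Q$ be a finite set of states. For reals $u,v>0$ let $D:=[0,u+v)$, and let $Tx:=x+v$ for $x<u$ and $Tx:=x-u$ for $x\geq u$. A \emph{labelled rotation} $(u,v,Z,\lambda)$ has a finite set $Z\subseteq D$ of \emph{marks}, including $0$ and $u$, and a labelling $\lambda:D\to2^{Q\times Q}$. The labelling must be constant on each \emph{gap}, that is, on each component of $D\setminus Z$. A \emph{solution} is a map $\sigma:D\to Q$ with $(\sigma(x),\sigma(Tx))\in\lambda(x)$ for all $x$.

The \emph{pattern} of a labelled rotation lists the labels of its marks and gaps from left to right and records which mark is $u$.
\end{definition}

If $u/v$ is irrational, the orbits of $T$ are the sets $(x+\Int u+\Int v)\cap D$. For every nonempty open interval there is then a bound on the number of steps, forwards or backwards, that any point needs to reach it.

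\begin{lemma}\label{lem:rotation}
From a local problem one can compute a finite set $Q$ and linear formulas that define a step function $\lambda_{\bar d}:D\to2^{Q\times Q}$ for every $\bar d\in D^\kappa$, with the following property. For given $\bar d$, a colouring under which no local condition holds exists if and only if the rotation labelled by $\lambda_{\bar d}$ has a solution. If the problem is translational, $\lambda_{\bar d}(x)$ depends only on the truth values of the bounds at $x$.
\end{lemma}

The states are finite windows of colours along an orbit. Reflections need some care, and the proof is in the appendix.

\begin{definition}[Induction]
Let $\Rot=(u,v,Z,\lambda)$ with $u\neq v$. If $u>v$, its \emph{letter} is $\LL$ and $(u',v'):=(u-v,v)$. If $u<v$, its letter is $\RR$ and $(u',v'):=(u,v-u)$. In both cases $D'=[0,\max(u,v))$. Let $Y:=(D\setminus D')-v$. This interval is $[u',u'+v')$ for the letter $\LL$ and $[0,u')$ for the letter $\RR$. The \emph{induced rotation} is $\Rot'=(u',v',Z',\lambda')$, where
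\[ Z':=(Z\cap D')\cup\bigl((Z\setminus D')-v\bigr),\qquad
\lambda'(x):=\begin{cases}\lambda(x)\lambda(x+v)&\text{if }x\in Y,\\ \lambda(x)&\text{otherwise.}\end{cases} \]
\end{definition}

The set $Z'$ contains $0$, $u'$ and all break points of $\lambda'$, and $|Z'|\leq|Z|$. The map $T$ sends $Y$ bijectively onto $D\setminus D'$, and the map $T'$ of $\Rot'$ equals $T^2$ on $Y$ and $T$ on $D'\setminus Y$. So $T'$ is the first-return map of $T$ to $D'$. Solutions of $\Rot$ restrict to solutions of $\Rot'$, and solutions of $\Rot'$ extend to solutions of $\Rot$. Hence induction preserves solvability in both directions.

For irrational $u/v$ we obtain an infinite sequence $\Rot_n=(u_n,v_n,Z_n,\lambda_n)$ with maps $T_n$ on intervals $D_n$, starting from $\Rot_0=\Rot$. The lengths follow the subtractive Euclidean algorithm. Thus $\Int u_n+\Int v_n=\Int u+\Int v$ and $u_n+v_n\to0$. If $u/v=[a_0;a_1,a_2,\ldots]$, the letters form the \emph{directive word}
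\[ \dir(u/v):=\LL^{a_0}\RR^{a_1}\LL^{a_2}\cdots. \]

\begin{definition}[Stable and Generic Rotations]
A labelled rotation is \emph{stable} if there is a set $V\subseteq Q$ such that
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} for the label $r$ of any gap, each state in $V$ has an $r$-successor and an $r$-predecessor in $V$, and
\item\label{S2} the relation $\lambda(u)\lambda(0)$ and all relations $\lambda(z)$ with $z\in Z\setminus\{0,u\}$ meet $V\times V$.
\end{enumerate}
It is \emph{generic} if the marks in $Z\setminus\{u\}$ lie on pairwise different orbits.
\end{definition}

Stability is a decidable property of the pattern. The marks $u$ and $0$ are treated together because $Tu=0$.

\begin{lemma}\label{lem:stable}
Let $\Rot$ be a labelled rotation with $u/v$ irrational.
\begin{enumerate}[label=(\roman*)]
\item If $\Rot$ is stable and generic, it has a solution.
\item If $\Rot$ has a solution, then $\Rot_n$ is stable and generic for all sufficiently large $n$.
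\end{enumerate}
\end{lemma}

For (ii), consider the set of states that can be reached at $x$ from arbitrarily far back on its orbit. Where this set is smallest, it is locally constant. Every orbit comes close to such a point within a bounded time, so a bounded part of the past determines the set. This argument works away from the orbits of the marks, and those orbits are then handled by a given solution. The full proof is in the appendix.

\begin{theorem}\label{thm:main}
Satisfiability is decidable for bounded, monadic, Skolem-free clause sets of closed rank at most two. If Skolem constants are admitted, satisfiability is recursively enumerable.
\end{theorem}

\begin{proof}
We first semi-decide satisfiability, with Skolem constants admitted. Enumerate all triples consisting of a local problem from Proposition~\ref{prop:local}, a number $n$, and a stable pattern $\pi$ over the corresponding $Q$. There is a linear formula $\Phi(\bar d,\bar z)$ which says that $\bar d\in D^\kappa$ satisfies $\Psi$, and that the $n$-fold induced labelling of $\lambda_{\bar d}$, with the marks $\bar z$ in increasing order, forms a labelled rotation with pattern $\pi$. Accept if $\Phi$ has a solution in which $z_i-z_j\notin H$ for all distinct marks $z_i,z_j$ other than $u_n$. By Proposition~\ref{prop:local} and Lemmas~\ref{lem:rotation} and~\ref{lem:stable}, some triple is accepted exactly if $N$ is satisfiable.

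The acceptance test is effective. Quantifier elimination writes the solution set of $\Phi$ as a finite union of nonempty convex sets $P$, each defined by a conjunction. If one of the forms $z_i-z_j$ is constant on $P$ with a value in $H$, then $P$ contains no suitable point. Otherwise the unsuitable points of $P$ lie in countably many proper affine subspaces of its affine hull, and these cannot cover $P$. We can decide whether a form is constant on $P$, compute its value in $K$, and test that value for membership in $H$.

It remains to semi-decide unsatisfiability of a Skolem-free $N$. By the first step in the proof of Proposition~\ref{prop:local}, we may assume that all predicates are unary predicates on $\Real$. Then $N$ amounts to a set of propositional clauses over the atoms $P(a)$ with $a\in\Real$. By compactness, it is unsatisfiable exactly if, for some $n$, there are $n$ distinct reals such that every truth assignment to their atoms falsifies an instance of a clause over these reals. For each $n$ this is a linear sentence. Running both procedures in parallel decides satisfiability.
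\end{proof}

In particular, bounded monadic Skolem-free clause sets whose binary constraints use only $<$, $\neq$ and $>$ are decidable in every rank.

\section{Beyond Skolem-Free Clause Sets}\label{sec:skolem}

In the presence of Skolem constants, compactness gives a refutation for each of their values separately, and the sizes of these refutations need not be bounded. We now show that this is a real obstacle.

Let $\alpha>1$ be a computable irrational and $K=\Rat+\Rat\alpha$. Let $\F_\alpha$ be the class of bounded monadic clause sets that have no additive constraints and whose numerals all lie in $\Int+\Int\alpha$. Skolem constants are allowed. For $\alpha=\log_23$, the map $x\mapsto2^x$ turns $\F_\alpha$ into the class with quotient constraints in which all constants have the form $2^i3^j$.

\begin{theorem}\label{thm:skolem}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item From $N\in\F_\alpha$ one can compute a finite automaton over $\{\LL,\RR\}$ such that $N$ is satisfiable if and only if the automaton accepts some prefix of $\dir(\alpha)$.
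\item From a word over $\{\LL,\RR\}$ one can compute a Horn clause set in $\F_\alpha$ with a single Skolem constant that is satisfiable if and only if the word is a factor of $\dir(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The automaton in (i) has patterns as states and guesses how induction changes them. It is constructed in the appendix.

For (ii), let $(u,v)=(\alpha,1)$ and $\ell_n:=u_n+v_n$, so that $\ell_{n+1}=\max(u_n,v_n)$. Suppose that $\ell_{n+1}<s\leq\ell_n$. Then $[0,s)\subseteq D_n$ contains both $T_n0=v_n$ and $T_n^{-1}0=u_n$. This gives the following fact.
\begin{itemize}
\item[$(*)$] The first of the points $T0,T^20,\ldots$ below $s$ is $v_n$, and the first of the points $T^{-1}0,T^{-2}0,\ldots$ below $s$ is $u_n$.
\end{itemize}

Let the word be $e_0\cdots e_{m-1}$. All variables below are bounded to $D$. A clause containing $y=Tx$ stands for two clauses, one with $y-x=1$ and one with $x-y=\alpha$. We take
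\[ d\leq0\sep\to\Box,\qquad d\geq\alpha+1\sep\to\Box,\qquad x=d\sep\to S_0(x), \]
and, for every $i<m$,
\[
\begin{array}{r@{\sep}r@{\;\to\;}l}
x=0,\ y=Tx & & F_i(y),\\
x\geq z,\ y=Tx & S_i(z),F_i(x) & F_i(y),\\
x<z & S_i(z),F_i(x) & V_i(x).
\end{array}
\]
We add copies of these three clauses with $x=Ty$, $B_i$, $U_i$ in place of $y=Tx$, $F_i$, $V_i$. If $e_i=\LL$, we also add
\[ x<y\sep U_i(x),V_i(y)\to\Box\qquad\text{and}\qquad\sep U_i(x)\to S_{i+1}(x). \]
If $e_i=\RR$, we add these two clauses with $U_i$ and $V_i$ exchanged.

Fix $d\in(0,\ell_0)$ and let $n$ satisfy $\ell_{n+1}<d\leq\ell_n$. Every $n\geq0$ arises in this way. By $(*)$, the least model of the definite clauses has $S_0=\{d\}$, $U_0=\{u_n\}$ and $V_0=\{v_n\}$. The negative clause for $i=0$ holds exactly if $e_0$ is the letter of $(u_n,v_n)$. In that case $S_1=\{\ell_{n+1}\}$, and $(*)$ applies with $n+1$. By induction, there is a model with this value of $d$ exactly if the word occurs at position $n$ of $\dir(\alpha)$.
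\end{proof}

\begin{corollary}\label{cor:skolem}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Satisfiability in $\F_\alpha$ is decidable if $\alpha$ is a quadratic irrational. It is also decidable if every finite block of positive integers occurs in the continued fraction of $\alpha$.
\item If satisfiability in $\F_\alpha$ is decidable for Horn clause sets with one Skolem constant, then it is decidable which blocks occur in the continued fraction of $\alpha$.
\item For some computable $\alpha$, satisfiability in $\F_\alpha$ is $\Sigma^0_1$-complete, even for Horn clause sets with one Skolem constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Ad (i): For a quadratic irrational, $\dir(\alpha)$ is ultimately periodic, so the question in Theorem~\ref{thm:skolem}(i) is decidable. In the second case every block occurs at positions of both parities, since some longer block contains it twice at an odd distance. Hence every word is a factor of $\dir(\alpha)$. Determinize the automaton, and call a state \emph{settled} if it is accepting or if no accepting state is reachable from it. From every state some settled state is reachable. Treating the states one after another, we find a single word whose run from any state visits a settled state. So the run on the computable word $\dir(\alpha)$ visits a settled state, and the first such state gives the answer.

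Ad (ii): A block $b_1,\ldots,b_m$ occurs in $a_1,a_2,\ldots$ exactly if one of the two words with run lengths $1,b_1,\ldots,b_m,1$ is a factor of $\dir(\alpha)$.

Ad (iii): Let $f$ computably enumerate a $\Sigma^0_1$-complete set of positive integers, and let $\alpha:=[1;f(1),1,f(2),1,\ldots]$. Then $\LL\RR^m\LL$ is a factor of $\dir(\alpha)$ exactly if $m$ is in the range of $f$. Membership in $\Sigma^0_1$ is part of Theorem~\ref{thm:main}.
\end{proof}

By Theorem~\ref{thm:main}, the Skolem-free part of $\F_\alpha$ is decidable even for the number $\alpha$ in (iii). So one Skolem constant can make the difference between decidability and undecidability.

\section{Undecidable Fragments}\label{sec:undec}

We return to quotient and multiplicative constraints with positive rational constants. The lower bounds are standard reductions from the undecidable problem whether a finite set of Wang tiles admits a tiling of $\Int^2$~\cite{Berger}.

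\begin{proposition}\label{prop:undec}
Satisfiability of Skolem-free clause sets with rational quotient constraints is undecidable in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item monadic, rank three, variables in $[1,5)$;
\item real arity two, rank two, variables in $[1,6)$;
\item monadic, rank two, variables in $(0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A,B$ be commuting bijections of a set $X$ that generate a free action of $\Int^2$. Take a predicate $P_t$ on $X$ for each tile $t$. Require that every point satisfies some $P_t$. Forbid $P_t(x)\wedge P_{t'}(Ax)$ if $t,t'$ do not match horizontally, and forbid $P_t(x)\wedge P_{t'}(Bx)$ if they do not match vertically. A model yields a tiling on any orbit, and a tiling can be copied onto all orbits to give a model.

For (i), let $X=[1,5)$, let $Ax$ be whichever of $2x$ and $2x/5$ lies in $X$, and let $Bx$ be whichever of $3x$ and $3x/5$ does. For (ii), let $X=[1,6)^2$, and let $A$ and $B$ apply the map $T$ of the introduction to the first and second coordinate, respectively. Both actions are free by unique factorization, and the requirements are clauses of the stated kind.

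For (iii), use the same clauses on $X=(0,1]$ with $Ax=x/2$ and $Bx=x/3$. A tiling gives a model on all positive reals, which restricts to $X$. A model gives a tiling of a quadrant, and hence of the plane by compactness.
\end{proof}

\begin{theorem}\label{thm:class}
Let $k\geq1$ and $r\geq0$. Consider Skolem-free clause sets with simple bounds and with quotient and multiplicative constraints, all with positive rational constants, in which every real variable has positive lower and upper bounds. Satisfiability of such clause sets of real arity at most $k$ and rank at most $r$ is decidable if and only if $k(r-1)\leq1$.
\end{theorem}

\begin{proof}
If $k(r-1)>1$, then $r\geq3$, or $r=2$ and $k\geq2$. So Proposition~\ref{prop:undec} applies. The case $r=2$, $k=1$ follows from Theorem~\ref{thm:main}.

The case $r\leq1$ is a small extension of Voigt's results. We use \cite[Theorem~13]{Voigt}, by which satisfiability is decidable for BSR clause sets with constraints $x\triangleleft y$ and $x\triangleleft c$, $c\in\Rat$. Take logarithms. Let the group of the binary constraints be contained in $\Int u$ with $u>0$, and let $c_*$ be the numeral of an additive constraint, or $0$ if there is none. After the change of coordinates $x\mapsto(2x-c_*)/u$, all binary constraints have the form $x\pm y\triangleleft2n$ with $n\in\Int$.

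Cover the range of the variables by finitely many integers and open unit intervals between them. Write each of these cells as the image of $\{0\}$, $(0,1)$ or $\{1\}$ under a fixed map $t\mapsto\pm t+2n$. Introduce a copy of each predicate for each tuple of cells, and a copy of each clause for each assignment of cells to its variables. In the coordinates $t$, each binary constraint has a constant truth value or becomes a comparison of two variables. Simple bounds remain simple bounds, and the order of their constants is computable. An order automorphism of $\Real$ makes these constants integers. The resulting clause set is equisatisfiable with the given one, and Voigt's theorem applies to it.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

On compact positive ranges and without Skolem constants, we have classified the quotient and multiplicative fragments of~\cite{VW} by real arity and rank. The bounded difference constraints of Voigt~\cite{Voigt} have rank at most one. Above rank one there is exactly one decidable case, the monadic case of rank two. Unary predicates alone do not ensure decidability. The universal fragment of linear real arithmetic with one unary predicate is undecidable~\cite{HVW}, and so is real difference logic with one unary predicate and unrestricted quantifiers~\cite{BFV}.

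The closest work on the dynamical side concerns automata that read the coding of one orbit. Sem\"enov~\cite{Semenov} decided acceptance for effectively almost periodic words, and Berth\'e et al.~\cite{BKNOVW} used Sturmian words to decide the monadic theory of the natural numbers with order and predicates for the powers of two bases. B\'eaur and Hellouin de Menibus~\cite{BH} and Berth\'e, Karimov and Vahanwala~\cite{BKV} turned automata on Sturmian and $S$-adic words into automata on directive sequences. Theorem~\ref{thm:skolem}(i) follows this idea. Lemma~\ref{lem:stable} is related to the result of~\cite{BKV} that acceptance of a Sturmian word depends on only finitely many partial quotients of its directive sequence. Our setting adds order comparisons between points, conditions on all orbits at once, and any number of unknown break points. Piecewise multiplication by products of powers of $2$ and $3$ also underlies Kari's aperiodic tile set~\cite{Kari}.

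Two questions remain open. First, the procedure of Theorem~\ref{thm:main} combines two enumerations, and we have proved no bound on its running time. Second, we do not know whether satisfiability in $\F_{\log_23}$ is decidable. By Corollary~\ref{cor:skolem}, it is decidable if the continued fraction of $\log_23$ contains every block, as that of almost every real does. Conversely, any decision procedure would tell which blocks it contains. To our knowledge it is not even known whether these partial quotients are bounded.

\begin{thebibliography}{99}
\bibitem{BH} P.~B\'eaur and B.~Hellouin de Menibus. Sturmian and infinitely desubstitutable words accepted by an $\omega$-automaton. arXiv:2303.11133, 2023.
\bibitem{Berger} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS} 66, 1966.
\bibitem{BKNOVW} V.~Berth\'e, T.~Karimov, J.~Nieuwveld, J.~Ouaknine, M.~Vahanwala and J.~Worrell. On the decidability of monadic second-order logic with arithmetic predicates. In \emph{LICS}, 2024.
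\bibitem{BKV} V.~Berth\'e, T.~Karimov and M.~Vahanwala. Automata on $S$-adic words. arXiv:2506.17460, 2025.
\bibitem{BFV} B.~Boigelot, P.~Fontaine and B.~Vergain. Decidability of difference logic over the reals with uninterpreted unary predicates. arXiv:2305.15059, 2023.
\bibitem{HVW} M.~Horbach, M.~Voigt and C.~Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.
\bibitem{Kari} J.~Kari. A small aperiodic set of Wang tiles. \emph{Discrete Mathematics} 160, 1996.
\bibitem{LW} R.~Loos and V.~Weispfenning. Applying linear quantifier elimination. \emph{The Computer Journal} 36, 1993.
\bibitem{Rauzy} G.~Rauzy. \'Echanges d'intervalles et transformations induites. \emph{Acta Arithmetica} 34, 1979.
\bibitem{Semenov} A.~L.~Sem\"enov. Logical theories of one-place functions on the set of natural numbers. \emph{Mathematics of the USSR-Izvestiya} 22, 1984.
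\bibitem{Voigt} M.~Voigt. The Bernays--Sch\"onfinkel--Ramsey fragment with bounded difference constraints over the reals is decidable. arXiv:1706.08504, 2017.
\bibitem{VW} M.~Voigt and C.~Weidenbach. Bernays-Sch\"onfinkel-Ramsey with simple bounds is NEXPTIME-complete. arXiv:1501.07209, 2015.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\subsection*{Details on the Reduction to Local Problems (Section~\ref{sec:bounds})}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\emph{Step 1: the free sort and ground constraints.} We may assume that there is a free-sort constant. As in~\cite{VW}, a model remains a model when its free domain is restricted to the values of these constants. We branch over the finitely many such domains and assignments of the constants, and over the interpretations of the predicates without a base-sort argument. We also branch over the truth values of the ground constraints and record them in $\Psi$. In each branch we instantiate the free-sort variables and evaluate all atoms without base-sort variables. A branch is discarded if a variable-free clause becomes false. A predicate with fixed free-sort arguments is a unary predicate on $\Real$. Let $C$ be the set of truth assignments to these unary predicates. Their interpretation on $D$ is then a colouring $\chi:D\to C$.

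\emph{Step 2: equations.} A clause says that no tuple satisfying $\Lambda$ carries one of finitely many tuples of colours. Treat each tuple of colours separately, and split the binary constraints with $\leq$, $\neq$, $\geq$ into cases with $<$, $=$, $>$. Every binary equation obtained in this way has the form $y=gx$ with $g\in G$.

Choose a spanning forest of the graph of these equations on the variables of the clause, with roots $x_1,\ldots,x_s$. Express every variable as $gx_j$, where $x_j$ is its root and $g\in G$. A remaining binary constraint within one tree becomes true, false, or a comparison of the root with a numeral. (Note that $K$ is closed under halving.) A constraint between different trees is strict. Simple bounds become bounds on the roots. Thus the branch requires that finitely many formulas
\[ \varphi_1(x_1)\wedge\ldots\wedge\varphi_s(x_s)\wedge\Theta(x_1,\ldots,x_s) \]
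have no solution, where the $\varphi_j$ have the form of local conditions and $\Theta$ is as in Lemma~\ref{lem:hull}.

\emph{Step 3: inequalities.} For each such formula compute $m$ by Lemma~\ref{lem:hull}. For each $j$ introduce $2m$ fresh Skolem constants, which describe a union $O_j$ of $m$ open intervals. For each of these intervals $(d,d')$, include the local condition $\varphi_j(x)\wedge d<x<d'$ in the local problem. Add to $\Psi$ the statement that $\Theta$ has no solution in $\prod_j(I\setminus O_j)$.

Given a model in this branch, apply Lemma~\ref{lem:hull} to $E_j:=\{x\mid\varphi_j(x)\}$. This gives values for the new constants that solve the local problem. Conversely, a solution of the local problem has $E_j\subseteq I\setminus O_j$. So $\Theta$ has no solution in $\prod_jE_j$, and we obtain a model.

Finally, suppose that there are no additive constraints and that all numerals lie in $H$. Then Step~2 uses only translations, and $\Theta$ consists of inequalities $x_i-x_j<h$ with $h\in H$. The end points of $I$ lie in $H$. Fourier-Motzkin elimination preserves the form of difference constraints over $H$, so the local problem is translational.
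\end{proof}

\subsection*{Details on Labelled Rotations (Section~\ref{sec:deciding})}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Let $\rho:D\to D$ be the map $x\mapsto c_*-x$ modulo $u+v$. It is an involution with $\rho T=T^{-1}\rho$. Modulo $u+v$, every $g\in G$ equals $T^n$ or $\rho T^n$ for some $n$. Let $w\geq1$ bound $|n|$ for all $g$ that occur in the local conditions.

Let $Q$ be the set of \emph{windows} $\omega:\{-w,\ldots,w\}\to C^2$. The window of a colouring $\chi$ at $x$ is given by $\omega_x(i):=(\chi(T^ix),\chi(\rho T^ix))$. If $x\in J$, then all $g_ix$ lie in $D$, so their colours can be read from $\omega_x$. Let $W(x)$ be the set of windows for which, read in this way, no local condition holds at $x$.

Say that $\omega'$ \emph{follows} $\omega$ if $\omega'(i)=\omega(i+1)$ for $-w\leq i<w$. Let $\omega^*(i)$ be $\omega(-i)$ with its two components exchanged. Then $\omega_{\rho x}=\omega_x^*$. Moreover, $\omega'$ follows $\omega$ exactly if $\omega^*$ follows $(\omega')^*$. Define $\lambda_{\bar d}(x)$ to be the set of all pairs $(\omega,\omega')$ such that
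\begin{enumerate}[label=(\alph*)]
\item $\omega\in W(x)$ and $\omega'$ follows $\omega$,
\item $\omega^*\in W(\rho x)$, and
\item $\omega=\omega^*$ if $\rho x=x$, and $\omega'=\omega^*$ if $\rho x=Tx$.
\end{enumerate}
This function is defined by linear formulas in $x$ and $\bar d$, and hence it is a step function of $x$. If no local condition holds under $\chi$, then $x\mapsto\omega_x$ is a solution.

Conversely, let $\sigma$ be a solution and put $\sigma^*(x):=\sigma(\rho x)^*$. Both $\sigma$ and $\sigma^*$ satisfy (a) along every orbit. We combine them into a map $\tau$ that satisfies (a) and $\tau(\rho x)=\tau(x)^*$.

If $\rho$ exchanges two different orbits, use $\sigma$ on one of them and $\sigma^*$ on the other. Suppose that $\rho$ maps an orbit to itself. From $\rho x=T^nx$ we get $\rho T^ix=T^{n-i}x$, so the orbit contains a point $z$ with $\rho z=z$ or $\rho z=Tz$. Use $\sigma$ at $T^iz$ for $i\leq0$ and $\sigma^*$ for $i\geq1$. By (c), the maps $\sigma$ and $\sigma^*$ agree at $z$ in the first case and at $Tz$ in the second. So (a) also holds between $z$ and $Tz$, and $\tau$ has the required symmetry.

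Let $\chi(x)$ be the first component of $\tau(x)(0)$. By symmetry, the second component is $\chi(\rho x)$. By (a), we have $\tau(x)(i)=\tau(T^ix)(0)$. Hence $\omega_x=\tau(x)\in W(x)$ for every $x$, as required.

For a translational problem, use windows with values in $C$ and condition (a) alone. Solutions then correspond directly to colourings.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Ad (i): By \ref{S2}, the set $V$ is nonempty. We define a solution on each orbit separately. On an orbit without marks, choose any state from $V$ at one point. On an orbit with a single mark $z$, choose $(\sigma(z),\sigma(Tz))\in\lambda(z)\cap(V\times V)$. The only other orbit has exactly the marks $u$ and $0$. There \ref{S2} provides consistent states at $u$, $0$ and $T0$, of which the first and the last lie in $V$. In all three cases, \ref{S1} extends the choice in both directions.

Ad (ii): Let $\sigma$ be a solution, and let $X$ be the set of points whose orbit contains no mark. This set is dense and invariant under $T$. Put
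\[ S_k(x):=Q\,\lambda(T^{-k}x)\cdots\lambda(T^{-1}x),\qquad S(x):=\bigcap_kS_k(x). \]
Each $S_k$ is a step function that is locally constant at the points of $X$. For fixed $x$, the sets $S_k(x)$ decrease with $k$ and are eventually constant. Since $S_{k+1}(Tx)=S_k(x)\lambda(x)$, we get $S(Tx)=S(x)\lambda(x)$.

Choose $x_0\in X$ such that $|S(x_0)|$ is minimal on $X$, and choose $k$ with $S_k(x_0)=S(x_0)$. Let $O$ be an open interval around $x_0$ on which $S_k$ is constant. For $x\in X\cap O$ we have $S(x)\subseteq S_k(x)=S(x_0)$, so minimality gives $S(x)=S_k(x)$.

There is an $l$ such that for every $x$ some $T^{-j}x$ with $0\leq j\leq l$ lies in $O$. For $x\in X$ it follows that
\[ S(x)=S_k(T^{-j}x)\,\lambda(T^{-j}x)\cdots\lambda(T^{-1}x)=S_{k+j}(x), \]
and hence $S(x)=S_{k+l}(x)$. The step function $S_{k+l}$ has a constant value $A$ on some interval $(0,\delta)$. Therefore
\[ S(x)=A\ \text{ for }x\in X\cap(0,\delta),\qquad\sigma(x)\in A\ \text{ for all }x\in(0,\delta). \]

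Apply the same argument with time reversed to the sets $U(x):=\bigcap_k\lambda(x)\cdots\lambda(T^{k-1}x)\,Q$, which satisfy $U(x)=\lambda(x)U(Tx)$. After decreasing $\delta$, we get a set $B$ such that $U(x)=B$ on $X\cap(0,\delta)$ and $\sigma(x)\in B$ on all of $(0,\delta)$. Put $V:=A\cap B$, and let $n$ be so large that $u_n+v_n\leq\delta$.

The label $\lambda_n(x)$ is the product of the labels along the $T$-orbit from $x$ up to, but not including, $T_nx$. Every gap of $\Rot_n$ contains a point $x\in X$, and both $x$ and $T_nx$ lie in $X\cap(0,\delta)$. So the label $r$ of the gap satisfies $Ar=A$ and $rB=B$. A state in $V$ has a successor in $B$, and this successor lies in $Ar=A$. It also has a predecessor in $A$, and this predecessor lies in $rB=B$. This proves \ref{S1}.

For $z\in Z_n\setminus\{0,u_n\}$, both $z$ and $T_nz$ lie in $(0,\delta)$. Hence $(\sigma(z),\sigma(T_nz))$ belongs to $\lambda_n(z)\cap(V\times V)$. Likewise, $(\sigma(u_n),\sigma(v_n))$ belongs to $\lambda_n(u_n)\lambda_n(0)\cap(V\times V)$. This proves \ref{S2}.

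It remains to show that $\Rot_n$ is generic. Let $b_n(z)$ be the first of the points $z,T^{-1}z,\ldots$ that lies in $D_n$. Induction on $n$ gives $Z_n=\{b_n(z)\mid z\in Z\}$. Only finitely many points are marks or lie on an orbit between two marks. For large $n$, none of them except $0$ is in $D_n$. Then $b_n$ is constant on the marks of each orbit other than that of $0$. On the orbit of $0$, it sends the marks $T^i0$ with $i\geq0$ to $0$, and those with $i<0$ to $T_n^{-1}0=u_n$. So $\Rot_n$ is generic.
\end{proof}

\subsection*{Details on the Automaton for Skolem Constants (Section~\ref{sec:skolem})}

Two labelled rotations $(u,v,Z,\lambda)$ and $(\tilde u,\tilde v,\tilde Z,\tilde\lambda)$ have the same pattern exactly if there is an increasing bijection $f:D\to\tilde D$ with $f(u)=\tilde u$, $f(Z)=\tilde Z$ and $\tilde\lambda\circ f=\lambda$. Write $\pi\xrightarrow{e}\pi'$ if some rotation with pattern $\pi$ and letter $e$ induces a rotation with pattern $\pi'$. This is a linear sentence about lengths and marks, and so it is decidable.

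\begin{lemma}\label{lem:lift}
Let $\pi\xrightarrow{e}\pi'$, and let $\tilde u,\tilde v$ be any lengths with letter $e$. Every rotation with lengths $\tilde u',\tilde v'$ and pattern $\pi'$ is induced by a rotation with lengths $\tilde u,\tilde v$ and pattern $\pi$.
\end{lemma}

\begin{proof}
Let $\Rot$ witness the transition, and let $f:D'\to\tilde D'$ carry $\Rot'$ to the given rotation. Since $f(u')=\tilde u'$ and the letters agree, we have $f(Y)=\tilde Y$. Extend $f$ by $f(x+v):=f(x)+\tilde v$ for $x\in Y$. This gives an increasing bijection $D\to\tilde D$. It maps $u$ to $\tilde u$, because $u=u'+v$ if $e=\LL$ and $u=u'$ if $e=\RR$. Transport the marks and labels of $\Rot$ along $f$. By the definition of the extension, this commutes with induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skolem}(i)]
In Section~\ref{sec:bounds} take $H=\Int+\Int\alpha$ and $(u,v)=(\alpha+j,1)$. Then $\dir(u/v)=\LL^j\dir(\alpha)$. By Proposition~\ref{prop:local}, it suffices to treat one translational local problem and then to take a union of automata. We first encode the problem by a finite set of patterns.

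Choose $w\geq1$ such that every $h\in H$ occurring in $\Psi$ or in a bound is congruent modulo $u+v$ to some $nv$ with $|n|\leq w$. For $\bar d\in D^\kappa$, take as marks the points
\[ z_{i,n}:=T^nd_i\qquad(0\leq i\leq\kappa,\ |n|\leq w). \]
They include $z_{0,0}=0$ and $z_{0,-1}=u$. The \emph{order type} of $\bar d$ records all comparisons between these indexed points.

The difference $z_{i,n+1}-z_{i,n}$ is $v$ if $z_{i,n}<z_{0,-1}$, and $-u$ otherwise. So the order type determines every $z_{i,n}-d_i$. For each term $d_i+h$, it therefore determines the integer $k$ with $d_i+h=z_{i,n}+k(u+v)$. The term lies to the left of $D$, equals $z_{i,n}$, or lies to the right of $D$, according to the sign of $k$. Hence the order type determines whether $\Psi(\bar d)$ holds. Moreover, $\lambda_{\bar d}$ is constant on every gap, and the order type determines its values on all marks and gaps.

Next we make the labels enforce $Tz_{i,n}=z_{i,n+1}$. Extend each state by a set of index pairs $(i,n)$ with $0\leq i\leq\kappa$ and $-w\leq n<w$. The new label at $x$ relates $(q,M)$ to $(q',M')$ if
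\[ (q,q')\in\lambda_{\bar d}(x),\qquad M=\{(i,n)\mid x=z_{i,n+1}\},\qquad M'=\{(i,n)\mid x=z_{i,n}\}. \]
Call the resulting rotation $\Rot_{\bar d}$. It has a solution exactly if the rotation labelled by $\lambda_{\bar d}$ has one. Its pattern depends only on the order type. Let $\Pi_0$ be the set of patterns of the $\Rot_{\bar d}$ with $\Psi(\bar d)$. This set is computable, since the existence of such a $\bar d$ with a given order type is a linear sentence.

We claim that the local problem is solvable exactly if some rotation with lengths $u,v$ and pattern in $\Pi_0$ has a solution. The ``only if''-part is Lemma~\ref{lem:rotation}. For the ``if''-part, such a rotation is the image of some $\Rot_{\bar d}$ with $\Psi(\bar d)$ under an increasing bijection $f$ of $D$. In a solution, the second component of the state at $Tx$ equals both $\{(i,n)\mid x=f(z_{i,n})\}$ and $\{(i,n)\mid Tx=f(z_{i,n+1})\}$. Hence $f(z_{i,n})=T^nf(d_i)$ for all $i$ and $n$. Also $f(0)=0$. So $f(\bar d)$ has the same order type as $\bar d$. It therefore satisfies $\Psi$, and the given rotation is $\Rot_{f(\bar d)}$. This proves the claim.

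The states of the automaton are the patterns over the extended state set with at most $(\kappa+1)(2w+1)$ marks. The initial states are those in $\Pi_0$, the transitions are the relations $\xrightarrow{e}$, and the accepting states are the stable patterns.

If the local problem is solvable, then by Lemma~\ref{lem:stable}(ii) the automaton accepts all sufficiently long prefixes of $\dir(u/v)$. Conversely, let $\pi_0,\ldots,\pi_n$ be an accepting run on a prefix. The pattern $\pi_n$ is realized by a generic rotation with lengths $u_n,v_n$, because orbits are countable and the marks other than $0$ and $u_n$ can be moved within open intervals. This rotation has a solution by Lemma~\ref{lem:stable}(i). Applying Lemma~\ref{lem:lift} $n$ times gives a solvable rotation with lengths $u,v$ and pattern $\pi_0$. By the claim, the local problem is solvable.

Finally, replace the initial states by the states reachable from them under $\LL^j$. The resulting automaton has the required property for $\dir(\alpha)$.
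\end{proof}

\end{document}
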